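\documentclass[screen,nonacm]{acmart}

\usepackage{mathtools}
\def\le{\leqslant}
\def\ge{\geqslant}
\def\OPT{\mathrm{OPT}}
\def\BOX{\mathrm{BOX}}
\def\EST{\mathrm{EST}}
\def\Est{\mathrm{Est}}
\def\loss{\mathrm{loss}}
\def\PP{\mathcal P}
\def\EE{\mathbb E}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Box Bounds and the Limits of Single-Table Statistics
for Pessimistic Cardinality Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A \emph{pessimistic cardinality estimator} upper-bounds the size of a join using statistics of the individual tables. Sizes, degrees, claws, claw pairs, and caterpillars have given ever tighter bounds. But statistics that ignore the names of the keys can never certify less than $\OPT$, the largest join obtainable by renaming the keys of each table separately. We ask how closely short statistics can track $\OPT$ on every database, for a fixed full join whose atoms have separate tables of at most $N$ rows.

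We introduce \emph{box bounds}, which store polylogarithmically many bits per table. Up to polylogarithmic factors, we prove the following. For Berge-acyclic queries, box bounds equal $\OPT$. For every other query, every always-correct estimator that uses $o(N)$ bits exceeds $\OPT$ by a factor $N^{1/3}$ on some database. For triangles, box bounds attain this optimal factor, whereas degree-based bounds can lose $N^{1/2}$. An interactive variant has the same exponents against all estimators that read the names and exchange polylogarithmically many bits, provided that the names are randomly permuted. These results concern space and not time: approximating $\OPT$ is as hard as approximating the densest $k$-subgraph value.
\end{abstract}

\maketitle

\section{Introduction}

A query optimizer compares execution plans by guessing the sizes of their intermediate joins. A guess that is too low can commit it to a very slow plan \cite{LGM15}, so one wants guesses that are never too low. Deriving them from statistics of the tables is known as \emph{pessimistic cardinality estimation} \cite{CBS19}. See \cite{ADO24} for a survey.

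The standard test case is the number of triangles
\[
    \#_\Delta \coloneqq |R(X, Y) \land S(Y, Z) \land T(Z, X)|.
\]
Knowing the table sizes, one has the AGM bound $\#_\Delta \le (|R| |S| |T|)^{1/2}$ \cite{AGM13}. Knowing the maximum degrees, one has PANDA bounds such as $\#_\Delta \le |R| \max_y \deg_S(y)$ \cite{ANS17}. Entire degree sequences were first used for acyclic queries \cite{DSB23}. Abo Khamis, Nakos, Olteanu, and Suciu \cite{ANO24} brought them to all queries by showing that any random row $(X, Y)$ of $R$ satisfies
\[
    H(X) + p H(Y|X) \le \ln \sum_x \deg_R(x)^p.
\]

Lin and Wang \cite{LiW25} then looked at both ends of a row. Their \emph{ambidextrous} inequality reads, for $p, q \ge 1$,
\begin{equation}
    p H(Y|X) + I(X; Y) + q H(X|Y)
    \le \ln \sum_{(x,y)\in R} \deg_R(x)^{p-1} \deg_R(y)^{q-1}. \label{ambi}
\end{equation}
It counts claw pairs instead of claws, and in their experiments it turns an $x$-fold overestimate into an $x^{3/4}$-fold one. Their follow-up \cite{LiW26} counts caterpillars and reports about $x^{3/5}$. This raises two questions. Where does the sequence of improvements end? And can a short list of statistics get there?

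\subsection{The limit of bounds}

All the statistics above are \emph{name-blind}: they do not change when the keys in a column of a table are permuted. Applying such a permutation to each column is called a \emph{renaming} of the table. For a query $Q$ and a database $D = (R_1, \dotsc, R_m)$, put
\[
    \OPT(D) \coloneqq \max \bigl\{ |Q(R_1', \dotsc, R_m')| :
    R_j' \text{ is a renaming of } R_j \text{ for each } j \bigr\}.
\]
A name-blind estimator cannot tell these databases apart, so it must output at least $\OPT(D)$. Conversely, an estimator that stores every table up to renaming can output exactly $\OPT(D)$. Hence $\OPT$ is the combined power of all name-blind statistics.

Known tightness theorems \cite{AGM13,DSB23,ANO24} say that a bound is attained by \emph{some} database having the chosen statistics. The closest to our setting is that of Deeds, Suciu, Balazinska, and Cai \cite{DSB23}, who maximize over renamings and also over all tables with given degree sequences. Such theorems leave open whether other statistics would do better. Comparing with $\OPT(D)$ on \emph{every} database settles this.

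Let every table have at most $N$ rows. We write $\lesssim$ for an inequality up to a factor polylogarithmic in $N$, with constants that depend only on $Q$. The \emph{exponent} $\rho(Q)$ is the infimum of all $\alpha$ for which some estimator $E$, reading a name-blind synopsis of polylogarithmically many bits from each table, satisfies
\[
    |Q(D)| \le E(D) \lesssim N^\alpha \, \OPT(D) \qquad \text{for all } D.
\]

\subsection{Our contributions}

Our statistic measures how many rows fit into boxes. Given a size $k_v$ for each column $v$ of a table $R$, a \emph{$k$-box} is a product $\prod_v A_v$ of sets of keys with $|A_v| \le k_v$. Boxes are \emph{separated} if, in every column, their sides are pairwise disjoint. Define
\[
    \square_R(c; k) \coloneqq
    \text{the largest number of rows of $R$ covered by $c$ separated $k$-boxes}.
\]
Let $\PP$ be the set of powers of two in $[1, N]$ and let $L \coloneqq |\PP|$. The \emph{box profile} of $R$ lists $\square_R(c; k)$ for $c, k_v \in \PP$. It has $L^{r+1}$ entries if $R$ has $r$ columns, and it does not depend on the query.

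Let $V$ be the set of variables, and let $v$ occur in $m_v$ of the $m$ atoms. For $c \in \PP$ and $k \in \PP^V$, put
\begin{equation}
    \Est(c; k) \coloneqq
    \frac{\prod_j \square_{R_j}(c; k)}{c^{m-1} \prod_v k_v^{m_v-1}}, \label{est}
\end{equation}
where each table reads only its own coordinates of $k$. At $c = 1$, this is the textbook estimate of System R \cite{SAC79}, a product of sizes over a product of domain sizes, applied to the fullest boxes. For Berge-acyclic queries we prove (Theorem~\ref{thm:acyclic})
\begin{equation}
    |Q(D)| \le 3^{m-1} \sum_{k\in\PP^V} \Est(1; k)
    \le 3^{m-1} L^{|V|} \, \OPT(D). \label{acyclic}
\end{equation}
So no name-blind statistic, however long, improves on \eqref{acyclic} by more than a polylogarithmic factor on any database.

For general queries, we turn box profiles into entropy inequalities (Theorem~\ref{thm:main}) and prove lower bounds for all estimators (Theorem~\ref{thm:lower}). Table~\ref{tab:rho} collects the results. The main ones are the dichotomy
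\[
    \rho(Q) = 0 \text{ if $Q$ is Berge-acyclic}, \qquad
    \rho(Q) \ge 1/3 \text{ otherwise},
\]
and the exact value $\rho = 1/3$ for triangles. The lower bound $1/3$ persists for synopses of $o(N)$ bits. Thus, for triangles, polylogarithmically many bits give the same exponent as any sublinear number of bits.

\begin{table}
\caption{The best possible exponents. Here $r$ is the largest arity, $\nu$ is the largest number of vertex-disjoint cycles in the incidence graph, and $\tau$ is the least number of vertices meeting all its cycles. Box bounds attain all upper bounds in the middle column.}
\label{tab:rho}
\begin{tabular}{lll}
\toprule
query & $\rho(Q)$ & degree-based bounds \\
\midrule
Berge-acyclic & $0$ & unbounded over the class \\
triangle & $1/3$ & at least $1/2$ \\
intersection of $m$ binary tables & $(m-1)/(2m-1)$ & \\
cycle of $2\ell$ or $2\ell+1$ binary atoms & between $1/3$ and $\ell/(2\ell+1)$ & \\
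any query that is not Berge-acyclic & between $\max(1/3, \nu/(2r))$ and $\tau$ & \\
\bottomrule
\end{tabular}
\end{table}

Some estimators do read names, for instance by hashing keys into buckets \cite{CBS19} or by listing the most common ones. They can go below $\OPT$. We show (Theorem~\ref{thm:names}) that box bounds, after a constant number of rounds of communication between the tables, compete with these as well. If the names are randomly permuted, then with probability $3/4$ the result is within a factor $\lesssim s^{|V|}$ of any $s$-bit estimator for Berge-acyclic queries, even one designed for the database at hand. For triangles the factor is $\lesssim s^{|V|} N^{1/3}$. This guarantee is modeled on random-order instance optimality \cite{ABC17}. It differs from the instance optimality of \cite{AIM20}, which concerns running time.

Section~\ref{sec:old} recalls the entropy framework. Section~\ref{sec:new} develops box bounds, compares them with the old bounds, and explains why they are hard to compute. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:names} treats estimators that read names.

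\section{The Old Entropy Framework} \label{sec:old}

This section fixes notation and proves two known lemmas in the form we need. We follow the division into steps of \cite{LiW25}.

\subsection{The three steps}

Step 0 (setup): The query $Q$ is fixed. It has variables $V$ and $m$ atoms. Atom $j$ has a nonempty set $V_j \subseteq V$ of at most $r$ variables, and every $m_v \ge 1$. A database gives atom $j$ a table $R_j \subseteq [U]^{V_j}$ of at most $N$ rows, where $N \ge 2$ and $|V| m^2 N^2 \le U \le N^{O(1)}$. Keys of different variables are regarded as different keys. The join $Q(D)$ consists of all $x \in [U]^V$ whose restriction to each $V_j$ lies in $R_j$. There is no projection. A self-join is handled by copying the table, and optimality then refers to estimators that treat the copies as separate tables. An estimator must output at least $|Q(D)|$ on every database.

The \emph{incidence graph} joins each atom to its variables. The query is \emph{Berge-acyclic} if this graph is a forest. The parameters $\nu$ and $\tau$ are as in Table~\ref{tab:rho}. By the Erd\H{o}s--P\'osa theorem \cite{ErP65}, $\tau = O(\nu \log(\nu + 1))$.

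Step 1: Draw a uniform row $X$ of the join and write $h(A) \coloneqq H(X_A)$ for $A \subseteq V$. Then $h(V) = \ln |Q(D)|$.

Step 2: Use the fact that $h$ is a \emph{polymatroid}, that is, a monotone submodular function with $h(\emptyset) = 0$.

Step 3: Constrain $h$ by statistics of the tables, as in \eqref{ambi}, and maximize $h(V)$.

\subsection{A Shannon-type inequality}

For any polymatroid, write $h(A|W) \coloneqq h(A \cup W) - h(W)$ and $I(A; W) \coloneqq h(A) - h(A|W)$. The \emph{Bethe entropy} given $W \subseteq V$ is
\[
    \beta(W) \coloneqq \sum_j h(V_j | W) - \sum_v (m_v - 1) h(v | W).
\]
The next lemma is standard; see for instance \cite{KoR11}.

\begin{lemma} [forests] \label{lem:forest}
If removing $W$ from the incidence graph leaves a forest, then $h(V|W) \le \beta(W)$.
\end{lemma}

\begin{proof}
Root each tree at an atom and list the atoms in breadth-first order. Each atom $j$ shares at most one variable $v \notin W$ with the set $A$ of variables of the earlier atoms. Submodularity gives
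\[
    h(A \cup V_j | W) \le h(A|W) + h(V_j|W) - h(v|W),
\]
where the last term is absent if there is no such $v$. Sum over $j$. Each $v \notin W$ is subtracted $m_v - 1$ times, and $h(v|W) = 0$ for $v \in W$.
\end{proof}

\subsection{Flattening the join}

For $A \subseteq V$, an \emph{$A$-fiber} of a set of rows is a maximal nonempty subset whose rows agree on $A$. The following is a simple case of the uniformization of Alon, Newman, Shen, Tardos, and Vereshchagin \cite{ANS07}. Put
\[
    \Gamma \coloneqq (mL)^{2^{|V|}}, \qquad
    \Lambda \coloneqq 2^{|V|+2} \Gamma \lesssim 1.
\]

\begin{lemma} [flattening] \label{lem:flat}
A nonempty join $J$ has a subset $J'$ with $|J'| \ge |J| / \Lambda$ in which, for every $A \subseteq V$, the sizes of any two $A$-fibers are within a factor $\Lambda$.
\end{lemma}

\begin{proof}
Label each row by the sizes of its $2^{|V|}$ fibers in $J$, rounded down to powers of two. As $|J| \le N^m$, there are at most $\Gamma$ labels. Keep the rows with the most common label $(f_A)_A$. There are at least $|J|/\Gamma$ of them, and they form at most $|J|/f_A$ many $A$-fibers.

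As long as the current set has an $A$-fiber smaller than $f_A / (2^{|V|+1} \Gamma)$ for some $A$, delete that fiber. In total this deletes at most $|J|/(2\Gamma)$ rows. Every remaining $A$-fiber has size between $f_A / (2^{|V|+1} \Gamma)$ and $2 f_A$.
\end{proof}

We call a uniform row $X$ of $J'$ a \emph{flat row}. Its entropy $h(A)$ is an average of $\ln(1/P(x_A))$, so it has the following two properties. The second follows from the first by division.
\begin{itemize}
\item[(F1)] Every possible value of $X_A$ has probability within a factor $\Lambda$ of $e^{-h(A)}$.
\item[(F2)] Given any possible value of $X_W$, the number of possible values of $X_A$ is within a factor $\Lambda^2$ of $e^{h(A|W)}$.
\end{itemize}

\section{Our New Box Bounds} \label{sec:new}

We first show that box profiles bound $\OPT$ from below. We then use them to bound the join from above, for acyclic queries and for general ones, and measure the gap between the two sides. The last two subsections discuss the gain and the price.

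\subsection{Textbook estimates are attainable}

Let $\EST(D)$ be the maximum of \eqref{est} over $c \in \PP$ and $k \in \PP^V$. The next averaging argument is akin to Vontobel's interpretation of the Bethe entropy through random covers \cite{Von13}.

\begin{lemma} [gluing] \label{lem:glue}
For every query, $\EST(D) \le \OPT(D)$.
\end{lemma}

\begin{proof}
Fix $c$ and $k$. Since $c k_v \le U$, we may view $[c] \times [k_v]$ as a set of keys for $v$. Rename the tables independently as follows. Take $c$ separated boxes attaining $\square_{R_j}(c; k)$ and number them in a uniformly random order. Map the $v$-side of box $i$ into $\{i\} \times [k_v]$ by a uniformly random injection, independently for all $i$ and $v$. As the boxes are separated, these maps extend to a permutation of each column.

There are $c \prod_v k_v$ tuples in $\bigcup_i \prod_v (\{i\} \times [k_v])$. The restriction of a given one to $V_j$ is the image of a covered row of $R_j$ with probability $\square_{R_j}(c; k) / (c \prod_{v\in V_j} k_v)$. Multiply over $j$ and sum over the tuples. The expected size of the join is at least $\Est(c; k)$.
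\end{proof}

\subsection{Proof of the acyclic bound}

\begin{theorem} [acyclic queries] \label{thm:acyclic}
If $Q$ is Berge-acyclic, then \eqref{acyclic} holds for every database.
\end{theorem}

\begin{proof}
The second inequality follows from Lemma~\ref{lem:glue}. For the first, assume that the join is nonempty and let $X$ be a uniform row. Rank the possible values of $X_v$ by decreasing probability. Let $K_v \in \PP$ be the rank of $X_v$ rounded down to a power of two. The class $K_v = k$ has at most $k$ keys. So $X_{V_j}$ lies in a $K$-box determined by $K_{V_j}$, and
\begin{equation}
    H(X_{V_j}) \le H(K_{V_j}) + \EE \ln \square_{R_j}(1; K). \label{atom}
\end{equation}

Next, fix $v$ and let $p$ be the pmf of $K_v$. Put $a(1) \coloneqq p(1)$ and $a(k) \coloneqq 2 p(k/2)$ for $k \ge 2$, so that $\sum_k a(k) \le 3$. A key in class $k \ge 2$ is no more likely than any of the $k/2$ keys in class $k/2$. Hence every key in any class $k$ has probability at most $a(k)/k$. By Jensen's inequality,
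\begin{equation}
    H(X_v) \ge \EE \ln \frac{K_v}{a(K_v)}
    = \EE \ln K_v + H(K_v) - \EE \ln \frac{a(K_v)}{p(K_v)}
    \ge \EE \ln K_v + H(K_v) - \ln 3. \label{var}
\end{equation}
Insert \eqref{atom} and \eqref{var} into Lemma~\ref{lem:forest} with $W = \emptyset$. As $\sum_v (m_v - 1) \le m - 1$ in a forest,
\[
    \ln |Q(D)| \le (m - 1) \ln 3 + \EE \ln \Est(1; K)
    + \Bigl( \sum_j H(K_{V_j}) - \sum_v (m_v - 1) H(K_v) \Bigr).
\]

Finally, sample $K' \in \PP^V$ atom by atom in the order of Lemma~\ref{lem:forest}. Draw $K'_{V_j}$ from the law of $K_{V_j}$, conditioned on the one coordinate already drawn, if any. Then each $K'_{V_j}$ has the law of $K_{V_j}$, so $\EE \ln \Est(1; K') = \EE \ln \Est(1; K)$. By the chain rule, $H(K')$ equals the parenthesis above. One more use of Jensen's inequality gives
\[
    \EE \ln \Est(1; K') + H(K')
    = \EE \ln \frac{\Est(1; K')}{P(K')}
    \le \ln \sum_k \Est(1; k),
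\]
and \eqref{acyclic} follows.
\end{proof}

\subsection{Proof of the general bound}

On a cycle, a table should also constrain entropies that are conditioned on variables \emph{outside} it. Separated boxes do this. For $W \subseteq V$, put
\[
    \theta(W) \coloneqq \min_{v\in V} I(v; W), \qquad
    M \coloneqq 4 r \Lambda^5 (2\Lambda^2)^r \lesssim 1.
\]
In the next proposition, the arguments of $\square$ are rounded down to powers of two. Its proof is Shannon's random coding argument, with boxes as decoding regions. The link between conditional information and dense rectangles is familiar from work on common information \cite{CMR02}.

\begin{proposition} [box inequalities] \label{pro:box}
Let $h$ be the entropy function of a flat row. For every atom $j$ and every $W \subseteq V$,
\begin{equation}
    \theta(W) + h(V_j | W) \le
    \ln \square_{R_j} \Bigl( e^{\theta(W)};
    \bigl( e^{h(v|W)} \bigr)_{v\in V_j} \Bigr) + \ln M. \label{box}
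\end{equation}
\end{proposition}

\begin{proof}
Write $\theta$ for $\theta(W)$ and let $c \coloneqq \lceil e^\theta / (2 r \Lambda^3) \rceil$. Draw $c$ independent copies $w_1, \dotsc, w_c$ of $X_W$. Let the $v$-side of box $i$ be the set of possible values of $X_v$ given $X_W = w_i$. By (F2), this side has at most $\Lambda^2 e^{h(v|W)}$ keys, and the box contains at least $\Lambda^{-2} e^{h(V_j|W)}$ rows of $R_j$.

A given key of $v$ is compatible with at most $\Lambda^2 e^{h(W|v)}$ values of $X_W$, again by (F2). By (F1), it therefore lies in the $v$-side of a given box with probability at most
\[
    \Lambda^2 e^{h(W|v)} \cdot \Lambda e^{-h(W)}
    = \Lambda^3 e^{-I(v; W)} \le \Lambda^3 e^{-\theta}.
\]
Separate the boxes by discarding every key that lies in the sides of two of them. Given $w_i$, a row of box $i$ is lost with probability at most $r (c - 1) \Lambda^3 e^{-\theta} \le 1/2$. So some outcome gives $c$ separated boxes that cover at least
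\[
    \frac c2 \Lambda^{-2} e^{h(V_j|W)} \ge \frac{e^{\theta + h(V_j|W)}}{4 r \Lambda^5}
\]
rows.

It remains to round. The rounded value of $e^\theta$ is an integer no less than $e^\theta / 2$, so it is at least $c$. Each side splits into at most $2\Lambda^2$ pieces no larger than the rounded value of $e^{h(v|W)}$. Keeping the fullest product of pieces in each box loses a factor of at most $(2\Lambda^2)^r$. This gives \eqref{box}.
\end{proof}

We use \eqref{box} as the new Step 3. The \emph{box bound} is
\[
    \BOX(D) \coloneqq \Lambda \cdot \max \bigl\{ e^{h(V)} :
    h \text{ is a polymatroid satisfying \eqref{box} and } h(V_j) \le \ln N
    \text{ for all } j, W \bigr\},
\]
or $0$ if some table is empty. It depends only on the box profiles.

Since $\square$ is monotone, \eqref{box} holds iff some stored entry $(c; k)$ has $\ln c \le \theta(W)$, $\ln k_v \le h(v|W)$ for $v \in V_j$, and $\theta(W) + h(V_j|W) \le \ln (M \square_{R_j}(c; k))$. After guessing these entries and the minimizer in each $\theta(W)$, all constraints are linear. So $\BOX$ is obtained from the profiles by solving polylogarithmically many linear programs of constant size.

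Its quality is governed by a parameter of the query alone:
\[
    \loss(W) \coloneqq h(V) - \beta(W) - \theta(W), \qquad
    \lambda(Q) \coloneqq \max_h \min_{W\subseteq V} \loss(W),
\]
where $h$ ranges over the polymatroids with $h(V_j) \le 1$ for all $j$. Taking $h = 0$ shows $\lambda(Q) \ge 0$.

\begin{theorem} [main upper bound] \label{thm:main}
For every query and every database,
\[
    |Q(D)| \le \BOX(D) \le \Lambda M^m N^{\lambda(Q)} \EST(D)
    \lesssim N^{\lambda(Q)} \OPT(D).
\]
\end{theorem}

\begin{proof}
Assume that no table is empty. If the join is nonempty, a flat row has $e^{h(V)} \ge |Q(D)| / \Lambda$, and its entropy function is feasible by Proposition~\ref{pro:box}. This proves the first inequality.

For the second, let $h$ be any feasible polymatroid. The definition of $\lambda$, applied to $h / \ln N$, gives a set $W$ with $\loss(W) \le \lambda(Q) \ln N$. Let $c$ and $k_v$ be $e^{\theta(W)}$ and $e^{h(v|W)}$ rounded down to powers of two. By \eqref{est} and \eqref{box},
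\begin{align*}
    \ln \Est(c; k)
    & \ge \sum_j \bigl( \theta(W) + h(V_j|W) - \ln M \bigr)
        - (m - 1) \theta(W) - \sum_v (m_v - 1) h(v|W)
    \\ & = \theta(W) + \beta(W) - m \ln M
    \\ & \ge h(V) - \lambda(Q) \ln N - m \ln M.
\end{align*}
This proves the second inequality. The third is Lemma~\ref{lem:glue}.
\end{proof}

\subsection{Where does the exponent \texorpdfstring{$1/3$}{1/3} come from?}

Consider the triangle, and let $X, Y$ be the pair with the least mutual information. We will see that the choices $W = \{X\}$, $\emptyset$, and $\{Y\}$ lose at most
\[
    h(X|Y), \qquad I(X; Y), \qquad h(Y|X),
\]
respectively. These are the three Venn regions that \eqref{ambi} weighs. They sum to $h(XY) \le 1$, so one of them is at most $1/3$. Here is the general argument.

\begin{proposition} \label{pro:lambda}
\begin{itemize}
\item[(a)] Every query has $\lambda(Q) \le \tau$. In particular, Berge-acyclic queries have $\lambda(Q) = 0$.
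\item[(b)] The cycle of $2\ell$ or $2\ell + 1$ binary atoms, $\ell \ge 1$, has $\lambda(Q) \le \ell / (2\ell + 1)$.
\item[(c)] The intersection $R_1(X, Y) \land \dotsb \land R_m(X, Y)$, $m \ge 2$, has $\lambda(Q) \le (m - 1)/(2m - 1)$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $h$ and let $x \coloneqq \min_W \loss(W)$. Whenever removing $W$ leaves a forest, Lemma~\ref{lem:forest} gives
\begin{equation}
    x \le \loss(W) \le h(W) - \theta(W). \label{cut}
\end{equation}

(a) Take $\tau$ vertices that meet all cycles. Let $W$ consist of the variables among them and the variables of the atoms among them. Then \eqref{cut} applies, and $h(W) \le \tau$ by subadditivity.

(b) Choose distinct variables $u, v$ that minimize $\iota \coloneqq I(u; v)$. They cut the cycle into two paths, with variable sets $A$ and $B$. Use submodularity, and then Lemma~\ref{lem:forest} on each path:
\[
    h(V) \le h(A) + h(B) - h(uv)
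    \le \sum_j h(V_j) - \sum_{w\ne u,v} h(w) - h(uv)
    = \beta(\emptyset) + \iota.
\]
Hence $x \le \iota$. Every variable $w$ has $\theta(\{w\}) \ge \iota$, so \eqref{cut} gives $h(w) \ge x + \iota \ge 2x$. In particular $1 - 2x \ge 0$, and adjacent variables satisfy $h(w'|w) \le 1 - 2x$. Walking from $u$ to $v$ in at most $\ell$ steps, we get
\[
    x \le h(v) - \iota = h(v|u) \le \ell (1 - 2x).
\]
This rearranges to $x \le \ell / (2\ell + 1)$.

(c) Here $\loss(\emptyset) = (m - 1) I(X; Y)$, and \eqref{cut} gives $x \le h(X|Y)$ and $x \le h(Y|X)$. So $x/(m - 1) + 2x \le h(XY) \le 1$.
\end{proof}

\subsection{Comparison with the old bounds}

Box inequalities imply ambidextrous ones up to a small error. Indeed, \eqref{box} with $W = \emptyset$ gives a box of $R$ with sides at most $e^{h(X)}$ and $e^{h(Y)}$ and with at least $e^{h(XY)}/M$ rows. Apply \eqref{ambi} to a uniform row of that box. The left-hand side of \eqref{ambi} equals
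\[
    (p + q - 1) H(X, Y) - (p - 1) H(X) - (q - 1) H(Y),
\]
so $h$ satisfies \eqref{ambi} up to an additive $(p + q - 1) \ln M$. The caterpillar inequalities of \cite{LiW26} have left-hand sides of the same form, and the same argument applies to them.

In the other direction the gap is polynomial. Call an estimator \emph{degree-based} if it reads the same statistics from any two $d$-regular binary tables with $n$ keys in each column. This covers the bounds of \cite{AGM13,ANS17,DSB23,ANO24,LiW25,LiW26} and any other bound built from counts of tree homomorphisms.

\begin{proposition} \label{pro:old}
Each of the following holds for infinitely many $N$, on some database $D$, for all degree-based estimators $E$.
\begin{itemize}
\item[(a)] For the Berge-acyclic query $\bigwedge_{i=0}^\ell F_i(X_i) \land \bigwedge_{i=1}^\ell S_i(X_{i-1}, X_i)$, we have $E(D) \gtrsim N^{\ell/6} \OPT(D)$.
\item[(b)] For the triangle, we have $E(D) \gtrsim N^{1/2} \OPT(D)$.
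\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $d$ be a prime and $N = d^3$. Give each $F_i$ exactly $d$ keys. Let $S_i$ relate $(a, b) \in \mathbb F_d^2$ to $(a', b') \in \mathbb F_d^2$ when $b + b' = a a'$. This table is $d$-regular, as is a disjoint union of complete $d \times d$ tables. Hence $E(D) \ge d^{\ell+1}$.

Two keys in a column of $S_i$ have at most one common neighbor. So, for any $d \times d$ submatrix $A$ of its adjacency matrix, the row sums of $A A^\top$ are below $2d$, and $A$ has spectral norm at most $\sqrt{2d}$. After any renaming, the size of the join is the sum of the entries of a product of $\ell$ such matrices, possibly with some rows and columns set to zero. Thus $\OPT(D) \le d (2d)^{\ell/2}$.

(b) Let $d \ge 2$, $n = d^3$, and $N = d^4$. Split each column into $d$ groups of $d^2$ keys, and put an independent uniformly random perfect matching between each left group and each right group. Draw $R$, $S$, and $T$ independently in this way. They are $d$-regular, so comparing with complete $d \times d$ tables gives $E(D) \ge n d^2 = n \sqrt N$. We show that some outcome has $\OPT(D) \lesssim n$.

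A random perfect matching on $a + a$ keys contains $i$ given pairs with probability at most $(a - i)!/a! \le (e/a)^i$. So, for a fixed set $F$ of pairs and any integer $i \ge 15 |F| / d^2$,
\begin{equation}
    P\bigl( |F \cap R| \ge i \bigr)
    \le \binom{|F|}{i} \Bigl( \frac{e}{d^2} \Bigr)^i \le 2^{-i}. \label{tail}
\end{equation}
A \emph{placement} of size $K \le n$ is an injection from $[K]$ into the keys of each of the six columns. It pulls the three tables back to $[K]^2$. Given a placement and $w \in [n]$, let $F$ be the set of pairs $(x, y) \in [K]^2$ that are connected through $S$ and $T$ by at least $w$ values of $z$. Then $|F| \le n d^2 / w$, and $F$ is independent of $R$. By \eqref{tail},
\begin{equation}
    |F \cap R| \le 15 n / w + 10 K \log_2 n \label{place}
\end{equation}
fails with probability at most $n^{-10K}$. Since $3 \sum_{K\ge1} n^{6K+1} n^{-10K} < 1$, some outcome satisfies \eqref{place} for all placements, all $w$, and each of the three tables in the role of $R$.

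Rename that outcome arbitrarily, assume that the join is nonempty, and take $J'$ from Lemma~\ref{lem:flat}. Say $X$ is the variable with the most keys in $J'$, and let $K$ be their number. Numbering the keys used by each variable, and extending arbitrarily, gives a placement of size $K$. Let $\Pi$ be the projection of $J'$ on $(X, Y)$ and let $w$ be the size of the smallest $XY$-fiber. Then $\Pi \subseteq F \cap R$ and $|J'| \le \Lambda w |\Pi|$. By \eqref{place}, either $|J'| \le 30 \Lambda n$ or $|\Pi| \le 20 K \log_2 n$. In the second case, (F1) gives $e^{h(Y|X)} \le \Lambda |\Pi| / K \lesssim 1$.

The same alternative holds for $(X, Z)$. If the second case occurs both times, then $|J'| \le e^{h(X) + h(Y|X) + h(Z|X)} \lesssim n$. So the join has $\lesssim n$ rows in all cases.
\end{proof}

\subsection{An unavoidable cost}

The statistics of \cite{LiW25,LiW26} can be computed in linear time. Box profiles are short but hard to compute, and the hardness belongs to $\OPT$ itself.

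Take the query $F(X) \land S(X, Y) \land F'(Y)$, where $S$ is the adjacency relation of an $n$-vertex graph and $|F| = |F'| = k \ge 2$. Then $\OPT = \square_S(1; k, k)$. This is within a constant factor of the largest number of edges on $k$ vertices, as one sees by keeping $k$ random vertices from the union of the two sides. Manurangsi \cite{Man17} proved that, under the exponential time hypothesis and for some constant $C$, no polynomial-time algorithm distinguishes graphs with a $k$-clique from graphs in which all $k$-vertex subgraphs have density at most $n^{-1/(\log\log n)^C}$. Under that hypothesis, no polynomial-time name-blind estimator is within a polylogarithmic factor of $\OPT$ for this query.

One may replace the profile entries by any upper bounds on them, and the box bounds remain valid. If each entry is overestimated by a factor of at most $\alpha$, the proofs of Theorems \ref{thm:acyclic} and \ref{thm:main} lose a factor $\alpha^m$.

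\section{Lower Bounds for All Estimators} \label{sec:lower}

We now allow estimators much more power. In an \emph{$s$-bit estimator}, each table is held by a different player. Following a deterministic protocol, the players write at most $s$ bits in total on a shared board. The output is a function of this transcript and must be at least $|Q(D)|$ on every database. Synopses, name-blind or not, are the case of a single round.

We use two standard facts. There are at most $2^s$ transcripts. And the databases that produce a given transcript form a product set, so it makes sense to call a single table \emph{consistent} with a transcript.

\subsection{Two lemmas}

The first lemma is Marton's coupling \cite{Mar86}.

\begin{lemma} [coupling] \label{lem:couple}
Let $\mathcal A$ contain at least a fraction $2^{-\sigma}$ of the strings of a given length over a finite alphabet. There is a random pair of strings $(\xi, \xi')$, with $\xi$ uniform and $\xi' \in \mathcal A$, such that $\sum_i P(\xi_i \ne \xi'_i)^2 \le \sigma / 2$.
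\end{lemma}

\begin{proof}
Let $\xi'$ be uniform on $\mathcal A$, and generate both strings from left to right. At position $i$, couple the conditional law of $\xi'_i$ optimally with the uniform law. Then $\xi$ is uniform, and $P(\xi_i \ne \xi'_i)$ is the expected total variation distance between the two laws. By the inequalities of Jensen and Pinsker, its square is at most half their expected relative entropy. By the chain rule, these relative entropies sum to at most $\sigma \ln 2$.
\end{proof}

To \emph{correct} a uniform string $\xi$ into $\mathcal A$ means to sample $\xi'$ given $\xi$.

The second lemma says that independent random graphs cannot be aligned. Let $b$ divide $n$, and take $n$ left keys and $n$ right keys. Split the right keys into groups of size $b$. A \emph{random graph} gives each left key one uniformly random neighbor in each group, independently. It has $g \coloneqq n^2 / b$ edges and is described by a uniform string in $[b]^g$, one symbol per edge.

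\begin{lemma} [overlap] \label{lem:overlap}
Fix $a \ge 2$ and draw $a$ independent random graphs. With probability $1 - o(1)$ as $n \to \infty$, they have $O(n^2 / b^a + n \log n)$ common edges under all renamings.
\end{lemma}

\begin{proof}
A partial bijection between two sets of $n$ keys extends to a bijection, so it suffices to consider the $(n!)^{2a}$ ways to permute the keys within each side. Fix one. For a fixed set $F$ of pairs, the number of edges of a random graph in $F$ is a sum of independent indicators with mean $|F|/b$. By the Chernoff bound, it exceeds $6|F|/b + y$ with probability at most $2^{-y}$. Intersect the graphs one at a time with $y = 3 a n \log_2 n$, and take a union bound over the permutations.
\end{proof}

\subsection{Proof of the dichotomy}

\begin{theorem} [main lower bound] \label{thm:lower}
Suppose that $Q$ is not Berge-acyclic. There is a constant $\gamma > 0$ such that, for each item below and infinitely many $N$, there is a random database $D$ with nonempty tables on which every $s$-bit estimator $E$ satisfies the stated bound with probability at least $2/3$.
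\begin{itemize}
\item[(a)] If $s \le \gamma N$, then $E(D) \ge \gamma N^{1/3} \OPT(D) / \log N$.
\item[(b)] If $s \le \gamma N^{3/(2r)}$, then $E(D) \ge \gamma N^{\nu/(2r)} \OPT(D) / \log^\nu N$.
\item[(c)] If $s \le \gamma N$ and $Q$ is the intersection of $m$ binary tables, then $E(D) \ge \gamma N^{(m-1)/(2m-1)} \OPT(D) / \log N$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $z$ vertex-disjoint cycles of the incidence graph, where $z = \nu$ in (b) and $z = 1$ otherwise. Let $b$ be large. Put $n = b^2$ in (a) and (b), and $n = b^m$ in (c).

We first describe $D$. On each cycle, call one variable \emph{right} and the others \emph{left}. Variables on none of the cycles take one fixed key. On its remaining columns, each table is a product of one factor for each cycle whose variables it contains.
\begin{itemize}
\item If the atom contains the right variable and a left variable of the cycle, the factor is a fresh random graph, with the left key repeated in all left columns.
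\item If it contains variables of only one kind, the factor lists the $n$ keys, each repeated in all those columns.
\end{itemize}
Each table is thus a function of its own uniform string. It has at most $n^r$ rows, and at most $g$ rows if $z = 1$. We set $N = n^r$ in (b) and $N = g$ otherwise.

Next we bound $\OPT(D)$. Renaming preserves the product structure, so the join is a product over the cycles. Write one cycle as $v_1, j_1, v_2, \dotsc, v_k, j_k, v_1$, where $v_1$ is right and $k \ge 2$. The atoms $j_1$ and $j_k$ carry independent random graphs. After any renaming, the atoms $j_2, \dotsc, j_{k-1}$ impose partial bijections between consecutive left variables. A row is therefore determined, on this cycle, by an edge of the first graph that fixed partial bijections carry to an edge of the second. In (a) and (b), Lemma~\ref{lem:overlap} with $a = 2$ gives
\begin{equation}
    \OPT(D) = O\bigl( (n \log n)^z \bigr) \label{small}
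\end{equation}
with probability $1 - o(1)$. In (c), all tables are random graphs, and $a = m$ gives \eqref{small}.

Now we bound $E(D)$. With probability at least $3/4$, the transcript is one that has probability at least $2^{-s-2}$. Fix such a transcript. Let $\mathcal A_j$ be the set of strings that make table $j$ consistent with it. Each $\mathcal A_j$ has density at least $2^{-s-2}$.

Build another database as follows. Draw just \emph{one} random graph per cycle and hand it to every table that needs a graph for that cycle. The string of each table is still uniform, so we can correct it into $\mathcal A_j$. The corrected database produces the fixed transcript.

Pick one of the $g$ symbol positions for each cycle, uniformly and independently. By Lemma~\ref{lem:couple} and Cauchy--Schwarz, a given table changes a given picked symbol with probability at most $\sqrt{(s + 2)/(2g)}$. In all three cases $s \le \gamma g$, so this is at most $1/(2mz)$ when $\gamma$ is small and $b$ is large. With probability at least $1/2$, no table changes any picked symbol, and then the $z$ picked edges form a row of the corrected join. Different picks give different rows. Hence some database with this transcript has at least $g^z / 2$ rows in its join, which forces $E(D) \ge g^z / 2$.

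Together with \eqref{small}, this gives $E(D) / \OPT(D) = \Omega\bigl( (n / (b \log n))^z \bigr)$ with probability at least $3/4 - o(1)$. Substituting $N = b^3$, $b^{2r}$, and $b^{2m-1}$ yields (a), (b), and (c).
\end{proof}

The random database does not depend on $E$. So the theorem also covers randomized estimators that are correct for every outcome of their coins.

\begin{corollary} [the exponents] \label{cor:rho}
All entries of Table~\ref{tab:rho} hold. In particular, $\rho(Q) = 0$ if $Q$ is Berge-acyclic, $\rho(Q) \ge 1/3$ otherwise, and the triangle has $\rho(Q) = 1/3$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives $\rho(Q) \le \lambda(Q)$, and Proposition~\ref{pro:lambda} bounds $\lambda(Q)$. Theorem~\ref{thm:lower} gives the lower bounds. The last column is Proposition~\ref{pro:old}.
\end{proof}

\section{Estimators That Read Names} \label{sec:names}

If two tables each have one very frequent key and the two keys differ, a few bits certify a bound far below $\OPT$. This section shows that naming a short list of keys, and applying box bounds to the rest, captures every gain of this kind.

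Let $\pi$ consist of one independent uniformly random permutation of $[U]$ per variable. Let $\pi D$ be the result of applying $\pi$ to \emph{all tables alike}. This preserves the size of the join and which keys the tables share. It destroys only the meaning of the names, such as their order.

\begin{theorem} [competing with all short estimators] \label{thm:names}
For every query and every $s \ge 1$, there is an estimator $E_s$, using $|V| + 1$ rounds and $\lesssim s^{|V|+1}$ bits, with the following property. For every database $D$ and every $s$-bit estimator $E$, with probability at least $3/4$ over $\pi$,
\begin{equation}
    E_s(\pi D) \lesssim s^{|V|} N^{\lambda(Q)} E(\pi D). \label{names}
\end{equation}
\end{theorem}

Hash buckets and lists of common keys fit this model. A partition of the keys optimized jointly over all tables, as in \cite{HMS26}, fits only if the bits needed to agree on it are counted. The proof fixes a few keys so that the others behave randomly, an idea that resembles presampling in cryptography \cite{Unr07}.

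\subsection{The estimator}

Put $t \coloneqq 2 m^2 r^2 (s + 3)$. A \emph{pin} $\kappa$ assigns keys to some of the variables. To \emph{delete} a key from a table is to remove all rows that contain it. A table is \emph{$\kappa$-stable} if all its rows agree with $\kappa$, and if deleting at most $t$ keys of unpinned variables always leaves each entry of its box profile at least half as large. A \emph{stable part} of $D$ consists of a pin $\kappa$ and a $\kappa$-stable subtable of each $R_j$.

The estimator calls the following procedure on the empty pin.
\begin{enumerate}
\item Given $\kappa$, each player takes the rows of its original table that agree with $\kappa$.
\item While this table is not $\kappa$-stable, the player deletes at most $t$ keys that witness this.
\item Each player writes down the deleted keys and the box profile of what remains. The call contributes the box bound of this stable part.
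\item For each deleted key, the procedure is called on $\kappa$ extended by that key.
\end{enumerate}
The output $E_s$ is the sum of all contributions.

A row of the join that agrees with $\kappa$ either survives in the stable part or agrees with one of the extended pins. By induction from the leaves of the recursion, $E_s$ is a valid upper bound.

A profile has at most $L^{r+1}$ entries. Each is an integer in $[0, N]$ that never increases, so it drops below half its value at most $L$ times. A player therefore deletes at most $t L^{r+2}$ keys per call. The recursion has depth at most $|V|$, and so there are at most $(1 + m t L^{r+2})^{|V|} \lesssim s^{|V|}$ calls. Each writes $\lesssim s$ bits, and calls of equal depth share a round.

\subsection{Proof of the guarantee}

\begin{proof} [Proof of Theorem~\ref{thm:names}]
Among all stable parts of $D$, let $D_\star$ maximize $\EST$, and let $\kappa$ be its pin. Stability and $\EST$ are preserved by $\pi$. So Theorem~\ref{thm:main} gives $E_s(\pi D) \lesssim s^{|V|} N^{\lambda(Q)} \EST(D_\star)$ for every $\pi$. It suffices to prove that
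\begin{equation}
    E(\pi D) \ge 2^{-m-1} \EST(D_\star) \label{stable}
\end{equation}
with probability at least $3/4$. We may assume $\EST(D_\star) > 0$.

Condition on the names $y_v$ that $\pi$ gives to the keys of $\kappa$. With conditional probability at least $3/4$, the transcript of $E$ is one that has conditional probability at least $2^{-s-2}$. Fix such a transcript.

Let $I_j$ be the set of keys that occur in $R_j$, other than the keys of $\kappa$. A string in $[U]^{I_j}$, together with $y$, gives names to all keys of $R_j$. Let $\mathcal A_j$ be the set of strings for which these names are distinct within each column and the resulting table is consistent with the transcript. Each variable has at most $mN$ keys in $D$. On them, $\pi$ acts as independent uniform names conditioned on having no collision. By the lower bound on $U$, this condition has probability at least $1/2$, also given $y$. Hence $\mathcal A_j$ has density at least $2^{-s-3}$.

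Apply Lemma~\ref{lem:couple} to $\mathcal A_j$. Call a key in $I_j$ \emph{exposed} if the correction changes its name with probability above $1/(2mr)$. At most $(2mr)^2 (s + 3)/2 = t$ keys are exposed. Delete them from table $j$ of $D_\star$, noting that exposed keys of pinned variables do not occur there. By stability, $\EST$ drops by a factor of at most $2^m$. By Lemma~\ref{lem:glue}, there are renamings $\phi_1, \dotsc, \phi_m$ under which the trimmed tables have a join $J$ with
\[
    |J| \ge 2^{-m} \EST(D_\star).
\]

Since $J$ is nonempty and pinned columns are constant, all $\phi_j$ with $v \in V_j$ send the pinned key of $v$ to the same key. Let a random map $f$ give that key the name $y_v$, and give all other keys independent uniform names. Then $f \circ \phi_j$ restricted to $I_j$ is a uniform string. Correct it into $\mathcal A_j$ and use the result, with $y$, to name the keys of the full table $R_j$. The database $D'$ so obtained produces the fixed transcript.

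A row $x \in J$ comes from one row of each trimmed table. These rows contain at most $mr$ keys in total, none of them exposed. With probability at least $1/2$, none of their names is changed, and then $f(x) \in Q(D')$. Distinct such rows have distinct images, because the corrected names are distinct within each column. So some outcome has $|Q(D')| \ge |J|/2$. The output on this transcript is at least that large, which proves \eqref{stable}.
\end{proof}

The proof of \eqref{stable} works for any stable part. So, if $D$ itself is stable for the empty pin, the plain box bound satisfies \eqref{names} with no interaction and without the factor $s^{|V|}$.

The exponent $1/3$ is unavoidable in this comparison too. Let $Q$ not be Berge-acyclic and let $E^*$ be any estimator with at most $\gamma N$ bits. Apply Theorem~\ref{thm:lower}(a) to $D \mapsto E^*(\pi D)$ for each $\pi$, and average. Some fixed $D$ then has $E^*(\pi D) \ge \gamma N^{1/3} \OPT(D) / \log N$ for at least two thirds of all $\pi$. Yet an $m$-bit estimator outputs $\OPT(D)$ on every $\pi D$: each player says whether its table is a renaming of $R_j$, and the output is $\OPT(D)$ if all say yes and $N^m$ otherwise.

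\section{Conclusions}

We compared short statistics with the best bound that name-blind single-table statistics can give. Box bounds reach that limit, up to polylogarithmic factors, for Berge-acyclic joins, and no short statistics reach it for any other join. For triangles the best exponent is $1/3$, and box bounds attain it. With a few rounds of interaction and randomly permuted names, the same conclusions hold against short estimators that read names.

We have not determined $\rho(Q)$ for every query. For the quadrilateral it lies between $1/3$ and $2/5$, and for bounded arity our general bounds differ by a factor $O(\log(\nu + 1))$. We have also run no experiments, and the polylogarithmic factors in Theorem~\ref{thm:main} are large. The explicit bound \eqref{acyclic}, fed with efficiently computable upper bounds on box profiles, is the natural candidate to test in practice.

\end{document}
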